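\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\sfy}{\mathsf{y}}
\newcommand{\tO}{\tilde O}
\newcommand{\oo}{o^*}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\im}{Im}

\title{How much can least-squares multidimensional scaling\\ gain from extra dimensions?}
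\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared distances of $n$ points in $\R^d$ are observed with independent Gaussian errors of variance $\sigma^2$, and are fitted in least squares (SSTRESS) by points in $\R^r$. Classical multidimensional scaling is known to deteriorate on such data as $r$ grows. Much less is known about the least-squares fit itself, which solves a nonconvex problem.

We determine how its optimal value depends on $r$, with sharp constants, for all $r\ge n^{\epsilon}$. There are constants $\alpha,\gamma,T$, given by a concave variational problem, and a critical dimension $k=(5\alpha T/2)^{3/5}(2n/(3\pi\sqrt\gamma))^{2/5}$. For $r=xk$ with $x\le1$, the optimal SSTRESS exceeds its limiting value by
\[
\frac{\alpha T^2\sigma^2n}{k}\Big(\frac1x+3x^{2/3}-\frac37x^{7/3}-\frac{25}7+o(1/x)\Big).
\]
The fit stops changing altogether at dimension $(1+o(1))k$. Throughout this range its squared distance to the true matrix is $(\mathcal R+o(1))\sigma^2n$, where $\mathcal R\le6(d+1)$ does not depend on $r$.
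\end{abstract}

\section{Introduction}

Multidimensional scaling (MDS) turns a matrix $D$ of squared dissimilarities into a configuration of points. Let $\mathcal E(r)$ be the set of squared distance matrices of $n$ points in $\R^r$. The SSTRESS problem \cite{takane} is
\begin{equation}\label{eq:mds}
\opt(r):=\min_{D'\in\mathcal E(r)}\|D-D'\|_F^2 ,
\end{equation}
and $D_t(r)$ denotes any minimizer. The problem is convex for $r\ge n-1$ \cite{hayden} and nonconvex for $1\le r<n-1$ \cite{qi}.

The usual substitute for (\ref{eq:mds}) is classical MDS (cMDS) \cite{torgerson}. Tsang and Pereira \cite{tsang} and Sonthalia, Van Buskirk, Raichel and Gilbert \cite{sonthalia} showed that on non-Euclidean input its error can grow with $r$. The latter authors relaxed the zero diagonal of a distance matrix to a zero trace, which gave a spectral algorithm called \textsc{Lower}. In their experiments with Gaussian perturbations, \textsc{Lower} followed $D_t(r)$ closely, and $D_t(r)$ removed noise better than cMDS. Their error formula describes cMDS, and for $D_t(r)$ they have only bounds. This paper describes $\opt(r)$ and $D_t(r)$ in the same noise model. There are three reasons to want such a description.
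\begin{enumerate}[nosep]
\item Since Kruskal \cite{kruskal}, the dimension has been chosen by plotting stress against $r$. To read that plot one has to know what noise alone contributes.
\item If $r$ is chosen too large, one wants to know how many coordinates the fit will use and how much accuracy is lost.
\item Spectral methods are judged against $D_t(r)$, so one wants to know what they leave out.
\end{enumerate}

\medskip\noindent\textbf{Earlier work.} Deng et al.\ \cite{deng} evaluate the spectral terms of the error formula of \cite{sonthalia} on Wigner matrices. Peterfreund and Gavish \cite{peterfreund} find optimal eigenvalue shrinkers when the noise is in the coordinates. Zhang, Wahba and Yuan \cite{zhang} bound the error of a convex estimator, with a trace penalty tuned to $\sigma$, by $36(d+1)\sigma^2n$. That a semidefinite constraint can stand in for such a penalty was shown for trace regression in \cite{slawski}.

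The exponent $2/5$ comes from the Max-Cut semidefinite program with a Gaussian cost, which physicists know as the infinite-component spin glass. Hastings \cite{hastings} predicted a solution of rank $n^{2/5}$. Aspelmeier and Moore \cite{aspelmeier} explained this by balancing a loss $1/r$ against a loss $(r/n)^{2/3}$, and the same balance underlies our theorem. Rigorous work on the value of that program, the rank of its solution and the cost of a rank constraint includes \cite{montanari,bhardwaj,optimalrank}. We use none of these results. The Gaussian Max-Cut cost has uniformly distributed eigenvectors. In (\ref{eq:mds}) the relevant matrix is a Gaussian matrix plus a diagonal matrix of comparable size, which depends on the points and on the noise, so this symmetry is lost.

\medskip\noindent\textbf{Contributions.} As far as we know, Theorem~\ref{thm:main} gives the first sharp asymptotics for (\ref{eq:mds}) above the true dimension.
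\begin{enumerate}[nosep]
\item We find the curve $r\mapsto\opt(r)-\opt(n)$ for all $r\ge n^\epsilon$. After the two axes are scaled, it is the same for every configuration.
\item We find the dimension at which the curve becomes exactly flat, with its constant. It does not depend on $\sigma$.
\item We find the estimation error of every minimizer in this range.
\item We identify the three constants by which the trace relaxation of \cite{sonthalia} differs from the true problem.
\end{enumerate}

\section{Preliminaries and Background}

\textbf{Distance matrices.} Let $V=I-\one\one^T/n$. A symmetric matrix $D'$ lies in $\mathcal E(r)$ if and only if it is hollow (has zero diagonal) and $-VD'V$ is positive semidefinite (PSD) of rank at most $r$ \cite{schoenberg}. We write $\dim D'=\rank VD'V$.

\begin{defn}[Noise model]
Fix $d\ge1$ and $C_0$. Let $x_1,\dots,x_n\in\R^d$ have mean zero, norms at most $C_0$, and covariance $\Sigma=\frac1n\sum_ix_ix_i^T\succeq I/C_0$. Let $D_0$ be their squared distance matrix and let $0<\sigma\le C_0$. We observe $D=D_0+\sigma N$, where $N$ is symmetric and hollow with independent standard Gaussian entries above the diagonal. The points and $\sigma$ may vary with $n$.
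\end{defn}

Put $\pi_i=(1,\Sigma^{-1/2}x_i)$ and $h_i=\|\pi_i\|^2\in[1,1+C_0^3]$. Then $\Pi=(\pi_i\cdot\pi_l/n)_{il}$ is an orthogonal projection of rank $d+1$ with $\Pi\one=\one$. Let $\Pi^\perp=I-\Pi$, and let $\cT(B)=B-\Pi^\perp B\Pi^\perp$, an orthogonal projection on symmetric matrices.

\medskip\noindent\textbf{The constants.} Consider square integrable functions of a uniform index $i$ and an independent standard Gaussian $g$. On this space let
\[
\cA f=2hf-\pi^T\,\E[f\pi\pi^T]\,\pi,\qquad \xi=2\sqrt h\,g .
\]

\begin{lemma}\label{lem:const}
The functional $2\sqrt{\E\sfa}\;\E\sqrt{\sfa}-\frac12\E[(\sfa+\xi)\cA^{-1}(\sfa+\xi)]$ has a unique maximizer $\sfa\ge0$. Define
\[
T=\E\sfa,\quad \sfm=\sqrt{\sfa/T},\quad \gamma=\E\sfm^3,\quad \alpha=1+\E\frac{\sfm^4}{h+T\sfm^3},\quad \mathcal R=2d+\E[\sfa\,\cA^{-1}\sfa].
\]
Then $\sfy=1/\sfm+\E\sfm$ satisfies $\cA\sfy-\xi=T\sfm^2$. For some $C=C(d,C_0)$ we have $T\in[2,C]$, $\alpha,\gamma\in[1,C]$ and $\sfm+1/\sfm\le C(1+|g|)$. Also $\mathcal R\le6(d+1)$.
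\end{lemma}

\noindent\textbf{Notation.} Operations on vectors are entrywise, $\ov v$ is the mean of the entries of $v$, and $Y=\Diag(y)$. We write $A\lesssim B$ or $A=\tO(B)$ if, for every $\varepsilon>0$ and all large $n$, $|A|\le n^\varepsilon B$ with probability at least $1-n^{-1/\varepsilon}$. We write $A=\oo(B)$ if $A\lesssim n^{-c}B$ for some constant $c>0$. These bounds survive unions over polynomially many indices, and we discard events of superpolynomially small probability without comment. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it.

\medskip\noindent\textbf{Tools.} Besides Gaussian concentration and the Hanson--Wright inequality \cite{vershynin}, we use the following.
\begin{enumerate}[nosep]
\item (Sudakov--Fernique \cite{adler}.) If two Gaussian processes have the same mean function, and the increments of the first have no larger variance, then the first has no larger expected supremum.
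\item (Araki--Yamagami \cite{araki}.) $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F\le\sqrt2\|A-B\|_F$.
\item (Concentration on $SO(b)$ \cite{meckes}.) A function of a uniform rotation that is $L$-Lipschitz for the Frobenius norm is subgaussian about its mean, with variance proxy $CL^2/b$.
\end{enumerate}

\section{Theoretical Results}

Fix $\epsilon\in(0,0.1]$, and define
\[
k=\Big(\frac{5\alpha T}2\Big)^{3/5}\Big(\frac{2n}{3\pi\sqrt\gamma}\Big)^{2/5},\qquad
\Psi(x)=\frac1x+3x^{2/3}-\frac37x^{7/3}.
\]
Since $\Psi'(x)=-(1-x^{5/3})^2/x^2$, the function $\Psi$ decreases strictly on $(0,1]$ to $\Psi(1)=25/7$.

\begin{thm}\label{thm:main}
Let $r=r(n)\ge n^\epsilon$ and $x=\min(r/k,1)$. The following hold for every minimizer $D_t(r)$, with errors tending to zero in probability.
\begin{enumerate}[label=(\roman*),nosep]
\item $\displaystyle \opt(r)-\opt(n)=\frac{\alpha T^2\sigma^2n}{k}\big(\Psi(x)-\Psi(1)+o(1)/x\big)$.
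\item $\dim D_t(n)=(1+o(1))k$, and $\dim D_t(r)=\min(r,\dim D_t(n))$.
\item $\|D_t(r)-D_0\|_F^2=(\mathcal R+o(1))\sigma^2n$.
\end{enumerate}
\end{thm}

The proof isolates the Gram matrix $P$ of the spurious coordinates and shows that $P$ solves, to the required accuracy, a problem about eigenvalues alone. We state the steps here and prove them in the appendix. Let $W$ be a GOE matrix whose off-diagonal part is $-N/\sqrt n$. For a hollow $D'$ put $E=(D_0-D')/(\sigma\sqrt n)$. Then
\begin{equation}\label{eq:value}
\|D-D'\|_F^2=\sigma^2\|N\|_F^2-2\sigma^2n\,\cV(E),\qquad \cV(E):=\ip WE-\tfrac12\|E\|_F^2 .
\end{equation}
The first step is to write down approximate Lagrange multipliers for the zero diagonal.

\begin{lemma}\label{lem:couple}
On an enlarged probability space there are a positive vector $m$ and a GOE matrix $W'$, with $W'$ independent of $(m,\cT(W))$ and $\Pi^\perp W'\Pi^\perp=\Pi^\perp W\Pi^\perp$, such that $\ov{m^2}=1$, $m_i+1/m_i\lesssim1$, and $m$ takes $\tO(n^{1/4})$ distinct values. Put
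\[
y^0=1/m+\ov m,\qquad a=n\diag\cT(Y^0-W),\qquad q=\tfrac12\|\cT(W-Y^0)\|_F^2 .
\]
Then $a_i-Tm_i^2$, \ $\ov{m^3}-\gamma$, \ $1+\ov{m^4/(h+Tm^3)}-\alpha$ and $2q-\mathcal R$ are all $\tO(n^{-1/4})$.
\end{lemma}

Let $H=W'-Y^0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We will see that $\lambda_1\le\tO(n^{-1/2})$, so the \emph{energy} $\en(P)=\ip{n^{-0.45}I-H}{P}$ of a PSD matrix is nonnegative. Put
\[
j=\min(r,k),\qquad \delta=1/k,\qquad v_j=-\frac{\alpha T^2}{2k}\Psi(j/k),\qquad
J(P)=\ip HP-\frac12\|P\|_F^2-\frac1n\sum_i\frac{(nP_{ii}-a_i)^2}{4h_i}.
\]

\begin{defn}
A random PSD matrix $P$ is \emph{$j$-tame} if $\en(P)+\|P\|_F^2+\ov{(n\diag P-Tm^2)^2}\lesssim1/j$. In particular $\tr P=T+\tO(j^{-1/2})$.
\end{defn}

\begin{lemma}\label{lem:reduce}
Let $E$ be symmetric and hollow with $P=\Pi^\perp E\Pi^\perp\succeq0$. Then $\cV(E)\le q+J(P)$. If $\cV(E)\ge q-\tO(1/j)$, then $P$ is $j$-tame and $\|E-\cT(W-Y^0)\|_F^2\lesssim1/j$.
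\end{lemma}

The next two lemmas are matching bounds. Let $\Lambda$ be the diagonal matrix of the eigenvalues of $H$ that are at least $-n^{0.02}\delta$, and let the columns of $U$ be their eigenvectors.

\begin{lemma}\label{lem:upper}
(a) If $P$ is $j$-tame, then $J(P)\le-\frac\alpha2\|P\|_F^2+\oo(1/j)$.

(b) If $P$ is $k$-tame, there is a matrix $M$ with $0\preceq M\preceq U^TPU$, $\tr M=T+\oo(1)$ and
\[
J(P)\le\ip\Lambda M-\frac\alpha2\|M\|_F^2+\oo(\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Some $D'\in\mathcal E(r)$ has $\cV(E)\ge q+v_j-\oo(1/j)$.
\end{lemma}

Bounds on the value cannot exclude many very small eigenvalues, so the dimension needs one more step. Let $E$ correspond to $D_t(n)$, and let $Z$ be the matrix with zero row sums that agrees with $E-W$ off the diagonal. Optimality over the convex cone $\mathcal E(n)$ says that $Z\succeq0$ and $ZVD_t(n)V=0$.

\begin{lemma}\label{lem:kernel}
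Uniformly over subspaces of $\ker Z$ of dimension $l\ge k$, the orthogonal projection onto the subspace, multiplied by $T/l$, is $k$-tame.
\end{lemma}

\noindent\textbf{The three terms of $\Psi$.} The fit puts a fixed total variance $T$ into spurious coordinates. The term $1/x$ is the cost of squeezing it into $j$ of them. The term $3x^{2/3}$ is the cost of using eigenvectors of $H$ further from the edge of the spectrum. The last term is the gain from weighting them unequally. For $r=o(k)$ only the first term matters, and $\opt(r)-\opt(n)\sim\alpha T^2\sigma^2n/r$.

\medskip\noindent\textbf{Comparison with spectral methods.} Maximizing the right side of Lemma~\ref{lem:upper}(b) at fixed trace and rank is a problem of the kind that \textsc{Lower} solves. Recall that \textsc{Lower}, with no bound on the dimension, projects $D$ onto $\{B:VBV\preceq0,\ \tr B=0\}$.

\begin{prop}\label{prop:lower}
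With no bound on the dimension, cMDS uses $(\frac12+o(1))n$ coordinates, while \textsc{Lower} followed by cMDS uses $(1+o(1))(5(d+1))^{3/5}(2n/(3\pi))^{2/5}$.
\end{prop}

This is the formula for $k$ with $\alpha=\gamma=1$ and $T=2(d+1)$. The true problem subtracts a separate threshold $y_i^0$ at each point, which changes $T$ and $\gamma$. It also pays for the fluctuations of the squared eigenvector entries, which the heuristic in \cite{sonthalia} replaces by their mean. That payment is $\alpha-1$.

\medskip\noindent\textbf{Scope.} The proofs use Gaussian noise of constant variance. They do not cover bounded $r-d$, and they do not give an algorithm for solving (\ref{eq:mds}) exactly when $r<k$.

\appendix
\section{Proofs}

Let $\ell_t=(3\pi\sqrt\gamma\,t/(2n))^{2/3}$, so that $\ell_k=5\alpha T/(2k)$. Put $\tau_j=-\frac35\ell_j-\alpha T/j$ and $p(t)=(-\ell_t-\tau_j)/\alpha$. Since $j\le k$, we have $p\ge0$ on $[0,j]$, and $\tau_k=-\ell_k$. From $\int_0^j\ell_t\,dt=\frac35j\ell_j$ and $\int_0^j\ell_t^2\,dt=\frac37j\ell_j^2$ we get
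\begin{equation}\label{eq:profile}
\int_0^jp=T,\qquad \int_0^j\Big(-\ell_tp-\frac\alpha2p^2\Big)=\tau_jT+\frac\alpha2\int_0^jp^2=v_j .
\end{equation}
Lemma~\ref{lem:spectrum} below shows that $\lambda_t=-\ell_t+\oo(\delta)$ for $t\le3k$. Write $A_0=-D_0/(\sigma\sqrt n)$ and $G_0=VA_0V$. The matrix $G_0$ is PSD, its range is that of $\Pi-\one\one^T/n$, and its nonzero eigenvalues are at least $c\sqrt n$. In particular $\Pi^\perp A_0\Pi^\perp=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ correspond to $D_t(r)$. Then $P=\Pi^\perp E\Pi^\perp$ is PSD of rank at most $r$. By Lemmas~\ref{lem:reduce} and~\ref{lem:lower}, $P$ is $j$-tame and $\|E\|_F^2=2q+o(1)$. This is (iii).

For (i), by (\ref{eq:value}) and the same two lemmas it suffices to prove $J(P)\le v_j+o(1/j)$. Passing to subsequences, either $x\to0$ or $x$ is bounded below. In the first case use Lemma~\ref{lem:upper}(a) and $\|P\|_F^2\ge(\tr P)^2/r$. In the second, the matrix $M$ of Lemma~\ref{lem:upper}(b) has rank at most $r$. Von Neumann's trace inequality and (\ref{eq:profile}) give
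\[
\ip\Lambda M-\frac\alpha2\|M\|_F^2\le\tau_j\tr M+\frac1{2\alpha}\sum_{t\le r}(\lambda_t-\tau_j)_+^2=v_j+\oo(\delta).
\]

For (ii), suppose first that $\dim D_t(r)<r$. Then neither rescaling nor adding one coordinate improves $D_t(r)$. These are the optimality conditions over $\mathcal E(n)$, so $D_t(r)=D_t(n)$. Since $D_t(n)$ is unique, the second assertion follows. Part (i) and the strict monotonicity of $\Psi$ give $\dim D_t(n)\ge(1-o(1))k$.

Now take $r=n$, fix $0<\varepsilon<1$, let $l=\lceil(1+2\varepsilon)k\rceil$, and suppose $\dim D_t(n)\ge l+d$. Then $\ker Z\cap\ker\Pi$ contains a subspace of dimension $l$. Let $P'$ be $T/l$ times the projection onto it. Choose $w$ so that $\Delta=P'-P+w\one^T+\one w^T$ is hollow. By Lemma~\ref{lem:kernel} both $P$ and $P'$ are $k$-tame, so $\|\Delta\|_F^2\lesssim\delta$. Moreover $\ip{W-E}\Delta=-\ip Z\Delta=\ip ZP\ge0$. Hence, for $0<s<1$,
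\[
\cV(E+s\Delta)\ge q+v_k-\tO(s^2\delta)-\oo(\delta).
\]
Apply Lemmas~\ref{lem:reduce} and~\ref{lem:upper}(b) to $E+s\Delta$, whose compression is $P_s=(1-s)P+sP'$. Splitting $\Lambda-\tau_k$ into its positive and negative parts gives
\[
\cV(E+s\Delta)\le q+v_k-\ip{(\tau_k-\Lambda)_+}M+\oo(\delta).
\]
As $\|P'\|=T/l$, the matrix $P_s$ has mass at least $sT\varepsilon/3$ on the eigenvectors of $H$ with index above $(1+\varepsilon)k$. The same holds for $M$ up to $\oo(1)$, because $M\preceq U^TP_sU$ and $\tr P_s-\tr M=\oo(1)$. On these indices $\tau_k-\lambda_t\ge c_\varepsilon\delta$. Therefore $s\lesssim s^2+n^{-c}$, with $c>0$ independent of $s$. Taking $s=n^{-c/2}$ gives a contradiction.
\end{proof}

\subsection{The multipliers}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Since $\E[\pi\pi^T]=I$, Bessel's inequality gives $\E[hf^2]\le\E[f\cA f]\le2\E[hf^2]$. Also $\cA1=h$ and $\cA^{-1}\xi=g/\sqrt h$. The map $\sfa\mapsto\E\sqrt{\sfa\,\E\sfa}$ is concave, continuous and at most $\E\sfa$. So the functional is strongly concave and has a unique maximizer, with $\E\sfa^2\le C$. Its slope at $0$ in the direction $1$ equals $2$, so $T>0$. The infinite slope of the square root then forces $\sfa>0$ almost everywhere.

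Varying $\sfa$ to $\sfa(1+tf)$ with $f$ bounded gives $\cA^{-1}(\sfa+\xi)=\sfy$. Hence $T=\E[h\sfy]\ge\E[1/\sfm+\sfm]\ge2$ and $|2h/\sfm-T\sfm^2|\le C(1+|g|)$. These give the bounds on $\sfm$, $\alpha$ and $\gamma$. Finally $\E[\sfa\sfy]=2T\E\sfm\le2T$, so by Cauchy--Schwarz
\[
\E[\sfa\cA^{-1}\sfa]\le\E[\sfa(2-g/\sqrt h)]\le\big(\E[\sfa\cA^{-1}\sfa]\big)^{1/2}\,(4(d+1)+2)^{1/2}.
\]
Thus $\mathcal R\le6(d+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
The matrices $\cT(W)$ and $\Pi^\perp W\Pi^\perp$ are independent. Set $W'=\Pi^\perp W\Pi^\perp+\cT(W'')$ for a fresh GOE matrix $W''$. Let $U_0$ have rows $\pi_i/\sqrt n$, and let $\Gamma_0$ be a fresh square Gaussian matrix. Then $\sqrt n\,\Pi^\perp WU_0+U_0\Gamma_0$ has independent standard Gaussian entries. Let $g_i$ be the inner product of its $i$th row with $\pi_i/\sqrt{h_i}$. The $g_i$ are independent standard Gaussians, independent of $W'$, and
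\begin{equation}\label{eq:diag}
n\cT(W)_{ii}=2\sqrt{h_i}\,g_i+\tO(n^{-1/2}),\qquad n\cT(Y)_{ii}=2h_iy_i-\pi_i^T\,\ov{y\pi\pi^T}\,\pi_i .
\end{equation}
Round $\sfm(i,g_i)$ up to a multiple of $n^{-1/4}$, and rescale the resulting vector so that $\ov{m^2}=1$. Each entry changes by $\tO(n^{-1/4})$. By Hoeffding's inequality, empirical means before rounding are within $\tO(n^{-1/2})$ of their expectations. The claims now follow from Lemma~\ref{lem:const}. For the last one, $\|\cT(W)\|_F^2=2(d+1)+\tO(n^{-1/2})$ and $\E[\sfy\cA\sfy]-2\E[\xi\sfy]=\E[\sfa\cA^{-1}\sfa]-2$.
\end{proof}

Until Section~\ref{sec:kernel} we condition on $(m,\cT(W))$.

\subsection{Three facts about $H$}

\begin{lemma}\label{lem:compare}
(a) Uniformly over PSD matrices with $\frac12\le\tr P\le C$, the vector $t=\sqrt{n\diag P}-\sqrt{\tr P}\,m$ satisfies
\[
\big(\,\ov{t^2/m}\,\big)^{1/2}\le\sqrt{\en(P)}+\tO(\|P\|_F).
\]
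(b) For fixed $y$ with $|m_iy_i|\le\frac12$, we have $\lambda_{\max}(H-Y)\le\ov{m/(1+my)}-\ov m+\tO(n^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:compare} and~\ref{lem:upper}(a)]
Write $P=O\Diag(p)O^T$ with $p$ nonincreasing, and let $\Gamma$ be a standard Gaussian matrix. By the Araki--Yamagami inequality, the increments of $\ip{W'}P$ are dominated by those of $2n^{-1/2}\ip\Gamma{O\Diag(p)}$. Put
\[
u=\sqrt{n\diag P},\qquad \chi_i=\sum_lp_l\Gamma_{il}^2,\qquad \zeta=\chi-\tr P .
\]
By Cauchy--Schwarz in each row, the second process is at most $2\,\ov{u\sqrt\chi}$. Also $\ip{Y^0}P=\ov{u^2/m}+\ov m\tr P$. So for every deterministic continuous $\Phi$, on any deterministic set of PSD matrices of bounded trace,
\begin{equation}\label{eq:SF}
\E\sup_P\big[\ip HP+\Phi(P)\big]\le\E\sup_P\Big[\ov{m\zeta}-\ov{(u-m\sqrt\chi)^2/m}+\Phi(P)\Big].
\end{equation}
The supremum on the left is within $\tO(n^{-1/2})$ of its mean. For fixed weights $w_i\lesssim1$, uniformly in $p$,
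\[
\ov{w\zeta}\lesssim n^{-1/2},\qquad \ov{w\zeta^2}=2\ov w\|p\|^2+\tO(n^{-1/2}),\qquad \zeta_i\lesssim\|p\| .
\]
The first two bounds hold coefficient by coefficient in $p$, and $\|p\|_1\le C$. The third follows by partial summation from $\sum_{l\le L}(\Gamma_{il}^2-1)\lesssim\sqrt L$, since $p$ is monotone.

For (b), take $\tr P=1$ and $\Phi=-\ov{yu^2}$, and maximize over each $u_i$. For (a), take
$\Phi=\big((\ov{t^2/m})^{1/2}-n^\varepsilon\|P\|_F\big)_+^2$, and use the triangle inequality with $\sqrt{\chi_i}-\sqrt{\tr P}\lesssim\|P\|_F$.

For Lemma~\ref{lem:upper}(a), restrict to $\|P\|_F+|\tr P-T|\le n^\varepsilon j^{-1/2}$ with $\varepsilon$ small, and take $\Phi=J(P)-\ip HP+\frac\alpha2\|P\|_F^2$. Both $m_i^2\chi_i$ and $a_i$ are $Tm_i^2(1+\oo(1))$. Hence
\[
\min_{u\ge0}\Big[\frac{(u-m_i\sqrt{\chi_i})^2}{m_i}+\frac{(u^2-a_i)^2}{4h_i}\Big]=(1+\oo(1))\frac{(m_i^2\chi_i-a_i)^2}{4(h_i+Tm_i^3)},
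\]
because at the minimum $u^2$ lies between these two numbers. Expand $m^2\chi-a=m^2\zeta+(m^2\tr P-a)$. The cross term averages to $\tO(n^{-1/2})$. So the average over $i$ is at least $\frac{\alpha-1}2\|p\|^2-\oo(1/j)$, and the right side of (\ref{eq:SF}) is at most $\oo(1/j)$.
\end{proof}

Taking $y=0$ gives $\lambda_1\le\tO(n^{-1/2})$, as promised.

We next recover part of the rotational symmetry. Group the indices by the value of $m_i$, and by $h_i$ to precision $n^{-0.01}$. Cut each group into \emph{cells} of exactly $b=\lfloor n^{0.7}\rfloor$ indices. This leaves $\tO(n^{0.96})$ indices outside the cells. The law of $H$ is invariant under independent orthogonal transformations of the cells, and under conjugation by diagonal sign matrices. For a cell $S$, let $m_S$ and $h_S$ be the averages over $S$, and put $\kappa_S=1/(2h_S+2Tm_S^3)$. We write $X_S$ for the rows of $X$ in $S$.

\begin{lemma}\label{lem:spectrum}
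(a) For $s\ge\delta$, $\#\{t:\lambda_t\ge-s\}\lesssim ns^{3/2}$. For $t\le3k$, $\lambda_t=-\ell_t+\oo(\delta)$.

(b) If $\theta=n^{-c}$ with $0<c\le0.01$, then $((\theta-H)^{-1})_{ii}=m_i+\tO(\sqrt\theta)$.

(c) There is a function $\varrho(\lambda)=\pi^{-1}\sqrt{(-\lambda)_+/\gamma}\,\big(1+\tO(\sqrt{|\lambda|}+n^{-1/4})\big)$ with the following property. Let $n^\epsilon\le l\le4k$ and $\theta=n^{-\epsilon/100}$. Let $f$ be deterministic and supported in $[-2\ell_l,2\ell_l]$, with $|f^{(p)}|\le C_p(\theta\ell_l)^{-p}$ for all $p\ge0$. Then the numbers $nf(H)_{ii}-nm_i^2\int f\varrho$ are $\tO(\sqrt l/\theta)$. Their average over a cell, or over all indices, is $\tO(\theta^{-2})$.
\end{lemma}

\begin{proof}
We use the characteristic flow of \cite{huang,soosten}, and give the argument because $m$ is unbounded. Let $\mu_i=m_i/(1+m_is)$ and
\[
z=s-\ov m+\ov\mu=s^2\,\ov{m^3/(1+ms)} .
\]
For $|z|\le n^{-c}$, with any fixed $c>0$, this determines $s$ as an analytic function of $\sqrt z$, real on the real axis, with $s=(z/\ov{m^3})^{1/2}+\tO(|z|)$. Let $\eta=\im z>0$ and $\rho=-\im\ov\mu$. Then $\rho$ is comparable to $\im\sqrt z$, and $\im\mu_i\lesssim\rho$. Assume that $n\eta\rho$ exceeds a positive power of $n$. We claim that $G=(z-H)^{-1}$ satisfies
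\begin{equation}\label{eq:local}
\frac{\tr G}n-\ov\mu\lesssim\frac1{n\eta},\qquad
G_{ii'}-\mu_i1_{i=i'}\lesssim\sqrt{\frac\rho{n\eta}},\qquad
\frac1b\sum_{i\in S}(G_{ii}-\mu_i)\lesssim\frac1{n\eta}+\sqrt{\frac\rho{bn\eta}} .
\end{equation}
Let $W_t$ be matrix Brownian motion with $W_1=W'$. Put $z_t=s-\ov m+t\ov\mu$, $\eta_t=\im z_t$ and $G_t=(z_t+Y^0-W_t)^{-1}$. The flow runs from $\Diag(\mu)$ to $G$, and $d\eta_t=-\rho\,dt$. By It\^o's formula,
\[
dG_t=G_t\,dW_t\,G_t+\varphi_tG_t^2\,dt+n^{-1}G_t^3\,dt,\qquad \varphi_t=n^{-1}\tr G_t-\ov\mu .
\]
Stop if $|\varphi_t|$ reaches $\rho/\log n$ or some $|(G_t)_{ii}-\mu_i|$ reaches $\rho$. Until then, the identity $G_tG_t^*=-\im G_t/\eta_t$ gives $n^{-1}\|G_t\|_F^2\le(1+1/\log n)\rho/\eta_t$ and $\|G_te_i\|^2\lesssim\rho/\eta_t$.

The martingale part of $\tr(BG_t)$ has quadratic variation at most $\frac2n\int\|G_tBG_t\|_F^2dt$. For $B=I/n$ this is $O((n\eta_t)^{-2})$, and the cubic term contributes $O(1/(n\eta_t))$. The Gr\"onwall factor between times $t'<t$ is $O(\eta_{t'}/\eta_t)$, so $\varphi_t\lesssim1/(n\eta_t)$. The total drift of each entry is then $\tO(1/(n\eta_t))$, and its quadratic variation is $\tO(\rho/(n\eta_t))$. So the flow does not stop, and the first two bounds in (\ref{eq:local}) hold at all times. For the third take $B=\Diag(1_S)/b$, for which
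\[
\|G_tBG_t\|_F^2=(b\eta_t)^{-2}\sum_{i,i'\in S}(\im G_t)_{ii'}^2\lesssim\eta_t^{-2}\big(\rho^2/b+\rho/(n\eta_t)\big).
\]

For real $z=\lambda<0$ the real part of $s$ is $\tO(|\lambda|)$. Hence $-\im\mu_i/\pi=m_i^2\varrho(\lambda)(1+\tO(|\lambda|))$ with $\varrho=\im s/\pi$. To prove (c), insert (\ref{eq:local}) into the Helffer--Sj\"ostrand formula for $f(H)$. Use an almost analytic extension $\tilde f$ of high order, cut off at height $\theta\ell_l$. Then $\int|\bar\partial\tilde f|=O(\ell_l)$, and heights below $\theta^2\ell_l$ contribute negligibly. Above that height $n\eta\rho\ge c\theta^4l$, so (\ref{eq:local}) applies and gives the stated errors. The factor $1+\tO(|\lambda|)$ costs $\tO(l\ell_l)=\tO(1)$.

The count in (a) follows from (\ref{eq:local}) on the imaginary axis. The locations follow from (c) with $l=4k$ and smoothed indicators. Both use $\lambda_1\le\tO(n^{-1/2})$. For (b), take $z=\theta+\mathrm i\theta^3$.
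\end{proof}

In particular $U$ has $\tO(n^{0.43})$ columns. Apply Lemma~\ref{lem:compare}(b) with $y=\pm n^{-0.04}1_S$, and test it on unit vectors in the span of $U$. Dividing by $n^{-0.04}b/n$ gives, in operator norm,
\begin{equation}\label{eq:flat}
U_S^TU_S=\frac bn\,m_S^2\,\big(I+\tO(n^{-0.04})\big).
\end{equation}
For a matrix $B$ and $i\in S$, let $\beta_i(B)=n(B_{ii}-\tr B_{SS}/b)$. Let $\psi$ clip a real number to $[-\vartheta,\vartheta]$, where $\vartheta=n^{0.01}j^{-1/2}$, and put
\[
\cQ(B)=\frac1n\sum_S\kappa_S\sum_{i\in S}\psi(\beta_i(B))^2 .
\]

\begin{lemma}\label{lem:rotate}
Let the blocks $B_{SS}$ be fixed, symmetric and of rank at most $\sqrt n$, with $\|B_{SS}\|_F=(1+\oo(1))\frac bnm_S^2\nu$ and $\nu\lesssim j^{-1/2}$. Let $O$ rotate the cells uniformly and independently. Then $\beta_i(OBO^T)\lesssim j^{-1/2}$. Except with probability $\exp(-n^{0.9})$, we have $\cQ(OBO^T)=(\alpha-1)\nu^2+\oo(1/j)$.
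\end{lemma}

\begin{proof}
Each $\beta_i$ is a centered quadratic form in a uniform unit vector. Its variance is
\[
\frac{2n^2}{b(b+2)}\Big(\|B_{SS}\|_F^2-\frac{(\tr B_{SS})^2}b\Big)=2m_S^4\nu^2(1+\oo(1)).
\]
The Hanson--Wright inequality gives the bound on $\beta_i$ and shows that clipping has a negligible effect on the mean of $\cQ$. That mean is therefore $(\alpha-1)\nu^2+\oo(1/j)$. The contribution of $S$ is $C\vartheta\|B_{SS}\|_F$-Lipschitz in its rotation. Summing over the at most $n/b$ cells, $\cQ$ is subgaussian with variance proxy $\tO(\vartheta^2/(nj))$. At the stated probability its deviation is $\tO(n^{-0.04}/j)$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $B=\cT(E-W+Y^0)$. Since $\ip{Y^0}E=0$,
\begin{equation}\label{eq:split}
\cV(E)=q-\tfrac12\|B\|_F^2+\ip HP-\tfrac12\|P\|_F^2 .
\end{equation}
Hollowness gives $nB_{ii}=a_i-nP_{ii}$. For every $y$ we have $\ip BY=\ip B{\cT(Y)}$ and $\|\cT(Y)\|_F^2\le2\,\ov{hy^2}$. Hence $\|B\|_F^2\ge\ov{(n\diag P-a)^2/(2h)}$, which is the first claim. It also gives $\tr P\le C(1+\|B\|_F)$. The second claim follows from (\ref{eq:split}) on writing $\ip HP=n^{-0.45}\tr P-\en(P)$.
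\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(b)]
We must show that the loss from the eigenvalues and the loss from the diagonal add up. We split $P$ into a part near the spectral edge, whose diagonal has to fluctuate, and a remainder, which has to spend energy to cancel those fluctuations. Here $j=k$. Write $\en(X)$ for $\en(XX^T)$ when $X$ is a factor.

\emph{Splitting.} Let $\theta=n^{-0.01}$. Write $P=XX^T$, where the columns $X_l$ are orthogonal with squared norms $p_1\ge p_2\ge\cdots$. Let $X_l'$ be the projection of $X_l$ onto the eigenvectors of $H$ with eigenvalue at least $-s_l$, where $s_l=\max(p_l,\delta/\theta)/\theta$. Let $X''=X-X'$. Then $\sum_ls_l\|X_l''\|^2\le\en(X'')\le\en(P)\lesssim\delta$, so
\[
\|X''\|_F^2\lesssim\theta^2,\qquad \|X''X^T\|_F^2=\sum_lp_l\|X_l''\|^2\lesssim\theta\delta .
\]
For $l\le l'$ the projections are nested, so $X_l''\cdot X_{l'}''=X_l''\cdot X_{l'}$. Bessel's inequality then gives $\|X''X''^T\|_F^2\le2\sum_lp_l\|X_l''\|^2\lesssim\theta\delta$.

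Call column $l$ light if $p_l\le\delta/\theta$, and heavy otherwise. The light columns of $X'$ contribute a matrix $UMU^T$ to $P'=X'X'^T$, with $M\preceq U^TPU$. The heavy columns number $\tO(k)$ and have total mass at most $\theta\|P\|_F^2/\delta\lesssim\theta$. Thus $\tr M=T+\tO(\theta)$.

\emph{The diagonal of $P'$ fluctuates.} In the eigenbasis of $H$, the matrix $M$ has $\tO(n^{0.86})$ entries. By Lemma~\ref{lem:spectrum}(a), the heavy columns of $X'$ have
\[
\tO\Big(n\sum_l(p_l/\theta)^{3/2}\Big)=\tO\big(n\theta^{-3/2}\|P\|_F\big)=\tO(n^{0.82})
\]
coordinates in all. So the possible pairs $(M,P')$ have an $n^{-10}$-net of size at most $\exp(n^{0.87})$. Write $H=O\hat HO^T$, where $\hat H$ is a copy of $H$ and $O$ is an independent rotation of the cells. Condition on $\hat H$, which fixes the net up to the action of $O$.

For each pair, $P'_{SS}\succeq U_SMU_S^T$. By (\ref{eq:flat}), we can multiply each block $P'_{SS}$ by a factor at most one so that Lemma~\ref{lem:rotate} applies with $\nu=\|M\|_F$. This can only decrease $\cQ$. A union bound over the net gives
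\[
\cQ(P')\ge(\alpha-1)\|M\|_F^2-\oo(\delta).
\]
Let $\cQ_0=\min(\cQ(P'),(\alpha-1)\|M\|_F^2)$. On each cell, let $y$ be $(\cQ_0/\cQ(P'))\kappa_S\psi(\beta(P'))$ minus its cell average. Put $y=0$ outside the cells, and everywhere if $\cQ(P')=0$. Since $\beta$ has zero cell sums, $\ip Y{P'}\ge\cQ_0$ and $\frac1n\sum_S\sum_{i\in S}y_i^2/\kappa_S\le\cQ_0$. Consequently $\|y\|_\infty\le\vartheta$, $\ov{y^2}\lesssim\delta$, $\ov{m^2y}=0$, and
\begin{equation}\label{eq:dual}
\ip Y{P'}-\ov{(h+Tm^3)y^2}\ge\frac{\alpha-1}2\|M\|_F^2-\oo(\delta).
\end{equation}

\emph{Cancelling the fluctuations costs energy.} The error term in Lemma~\ref{lem:compare}(a) is as large as the effect we want to measure, so we first amplify $X''$. Let $P(s)=(X'+sX'')(X'+sX'')^T$ for $|s|\le\theta^{-1/4}$. By the bounds above, $\|P(s)\|_F\lesssim\sqrt\delta$, $\tr P(s)=T+\tO(\theta)$ and $\en(P(s))=\en(X')+s^2\en(X'')$. With $t$ as in Lemma~\ref{lem:compare}(a), we have $\ip Y{P(s)}=2\sqrt{\tr P(s)}\,\ov{ymt}+\ov{yt^2}$. That lemma and Cauchy--Schwarz give
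\[
|\ip Y{P(s)}|\le2|s|\,L+\tO(\delta),\qquad L=\big(T\,\ov{m^3y^2}\,\en(X'')\big)^{1/2}\lesssim\delta .
\]
Now $\ip Y{P(s)}$ is a quadratic polynomial in $s$. Evaluating it at $0$ and $\pm\theta^{-1/4}$ shows that its linear coefficient is at most $2L+\oo(\delta)$ in absolute value, and that its quadratic coefficient is $\oo(\delta)$. Comparing $s=0$ with $s=1$,
\begin{equation}\label{eq:add}
\ip YP\ge\ip Y{P'}-\en(X'')-T\,\ov{m^3y^2}-\oo(\delta).
\end{equation}
The sum in the definition of $J$ is at least $\ip YP-\ov{ay}-\ov{hy^2}$, and $\ov{ay}=\ov{(a-Tm^2)y}=\oo(\delta)$. Also $\ip HP\le\ip\Lambda M-\en(X'')+\oo(\delta)$ and $\|P\|_F\ge\|M\|_F$. Combining these bounds with (\ref{eq:dual}) and (\ref{eq:add}) proves the lemma.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\theta=n^{-\epsilon/100}$. In this proof a subscript $i$ denotes a row.

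\emph{A spectral starting point.} Take the function $(\lambda-\tau_j)/\alpha$, and cut it off smoothly at scale $\theta\ell_j$ to have support in $[-(1-\theta)\ell_j,\ell_j]$. Multiply by $1+O(\theta)$ to obtain $f\ge0$ with $n\int f\varrho=T$. Then $f=O(1/j)$. Write $P_0=f(H)=XX^T$, with $X$ of full column rank. Lemma~\ref{lem:spectrum}(c) and (\ref{eq:profile}) give
\[
\rank P_0\le j-d,\qquad \ip H{P_0}-\frac\alpha2\|P_0\|_F^2=v_j+\oo(1/j).
\]
They also show that $n\|X_i\|^2-Tm_i^2\lesssim\theta^{-1}j^{-1/2}$, with cell averages $\tO(\theta^{-2}/j)$.

Let $y_i=\kappa_S\beta_i(P_0)$ on cells and $y_i=0$ elsewhere. The columns of $X$ lie in the span of $U$. So (\ref{eq:flat}) and Lemma~\ref{lem:rotate} give $\|X_S\|^2\lesssim b/(nj)$, $\|y\|_\infty\lesssim j^{-1/2}$ and
\begin{equation}\label{eq:ycost}
\ov{(h+Tm^3)y^2}=\frac{\alpha-1}2\|P_0\|_F^2+\oo(1/j).
\end{equation}

\emph{Correcting the diagonal without raising the rank.} Let $\Omega_S$ be an orthonormal basis of the column space of $X_S$, which is uniformly distributed. Let $F_S=(I-\Omega_S\Omega_S^T)(YX)_S$, and $F=0$ outside the cells. For fixed $w\in[-1,1]^S$ with zero sum, $\|\Omega_S^T\Diag(w)\Omega_S\|_F$ is $2$-Lipschitz in $\Omega_S$ and has second moment $O(j^2/b)$. It is convex in $w$, and the polytope of such $w$ has at most $3^b$ vertices. So it is $\tO(1+j/\sqrt b)$ for all such $w$ at once. Therefore
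\[
\|F-YX\|_F^2\lesssim j^{-1}(1/j+j/b).
\]

Let $R=(\theta-H)^{-1}$. Let $R_0$ be diagonal, zero outside the cells, and equal on $S$ to the normalized trace of $R_{SS}$ on the complement of $\Omega_S$. By Lemma~\ref{lem:spectrum}(b), this number is $m_S+\oo(1)$. Put $K=RF-R_0F$. We claim that for any unit vector $v$ determined by $X$,
\begin{equation}\label{eq:rows}
(Kv)_i\lesssim\theta^{-1}\max_S\|F_Sv\|/\sqrt b\lesssim\frac1{\theta j\sqrt n}.
\end{equation}
Given $P_0$, the law of $R$ is invariant under independent rotations of the complements of the $\Omega_S$ within their cells. Apply such rotations at random. The contribution to $(RFv)_i$ from the cell containing $i$ has mean $(R_0Fv)_i$, and is $2\|R\|\|F_Sv\|$-Lipschitz in that cell's rotation. Given this rotation, the other cells contribute independent centered subgaussian terms. Their variance proxies sum to at most $C\|R\|^2\max_S\|F_Sv\|^2/b$. This proves (\ref{eq:rows}).

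It follows that $n\|K_i\|^2\lesssim\theta^{-2}/j$ and $nK_i\cdot X_i\lesssim\theta^{-1}/j$. Define $\hat X=X-\Diag(my)X-K$. On the cells,
\[
n\|\hat X_i\|^2=Tm_i^2+\beta_i(P_0)-2Tm_i^3y_i+\oo(j^{-1/2})=Tm_i^2+2h_iy_i+\oo(j^{-1/2}).
\]
At the remaining fraction $\tO(n^{-0.04})$ of the indices the error is $\tO(\theta^{-1}j^{-1/2})$, which is negligible in mean square. Also $\|\hat X\hat X^T-P_0\|_F\lesssim\theta^{-2}/j$.

The matrix $\hat X$ is within $\oo(j^{-1/2})$ of $X-RF$ in Frobenius norm. The column space of $X$ is invariant under $H$ and orthogonal to the columns of $F$. Hence
\[
\en(X-RF)\le\en(X)+\ip F{RF}=\en(X)+T\,\ov{m^3y^2}+\oo(1/j).
\]
Since $\sqrt{\en}$ is a norm and is $\tO(1)$-Lipschitz, $\hat X$ obeys the same bound. The construction commutes with conjugation by sign matrices, so Khintchine's inequality gives $\|\Pi\hat X\|_F\lesssim n^{-1/2}$. The rows of $\Pi\hat X$ are then $\tO(1/n)$. Thus $P=\Pi^\perp\hat X\hat X^T\Pi^\perp$ has rank at most $j-d$, and the same energy, norm and diagonal as $\hat X\hat X^T$ up to the errors above.

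\emph{Returning to distances.} Let $B=W-Y^0-Y$. Use subscripts $1$ and $2$ for the ranges of $G_0$ and $\Pi^\perp$, and let $P_1=B_{21}(G_0+B_{11})^{-1}B_{12}$. This matrix is PSD. The rows of $B_{21}$ have norm $\tO(n^{-1/2})$, so $n(P_1)_{ii}\lesssim n^{-1/2}$. Put
\[
E=\cT(B)+P+P_1+w\one^T+\one w^T,
\]
with $w$ chosen to make $E$ hollow. By the Schur complement, $V(A_0+E)V$ is PSD of rank $d+\rank P\le r$. So $E$ comes from some $D'\in\mathcal E(r)$.

The vector $y$ is exchangeable with zero sum in each cell, so $\ov{y\pi\pi^T}\lesssim(nj)^{-1/2}$. By (\ref{eq:diag}), $n\diag\cT(B)=-Tm^2-2hy+\tO(n^{-1/4})$. Hence $\|w\one^T+\one w^T\|_F=\oo(j^{-1/2})$. Now (\ref{eq:split}) gives
\[
\cV(E)\ge q-\ov{hy^2}+\ip H{P_0}-T\,\ov{m^3y^2}-\tfrac12\|P_0\|_F^2-\oo(1/j),
\]
which is $q+v_j-\oo(1/j)$ by (\ref{eq:ycost}).
\end{proof}

\subsection{The kernel of the multiplier}\label{sec:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
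Let $A=A_0+E$ correspond to $D_t(n)$, and put $G=VAV$ and $P=\Pi^\perp E\Pi^\perp$. Write $Z=E-W+Y^0+Y$ with $Y$ diagonal. By Lemmas~\ref{lem:reduce} and~\ref{lem:lower}, $P$ is $k$-tame and $\|E\|_F\le C$. From $Z\one=0$ we get $y=(\cT(W-Y^0)-E)\one$, so $\ov{y^2}\lesssim\delta$. From $0\le\ip ZP=\|P\|_F^2-\ip HP+\ip YP$ we get
\begin{equation}\label{eq:shift}
\ov{m^2y}\ge-\tO(\delta).
\end{equation}
The equation $ZG=0$ reads $ZG_0=-ZEV$, and therefore $ZE\Pi^\perp=0$.

\emph{Step 1: deleting a point changes little.} Fix $i$ and let $\omega=1+Z_{ii}$. Let $e$, $w$ and $z=e-w$ be the $i$th columns of $E$, $W$ and $Z$ without their $i$th entries. We have $\|z\|\le C$, and $ZG_0=-ZEV$ gives $\|\Pi Ze_i\|\lesssim\omega/\sqrt n$. So $\|\Pi Ee_i\|\lesssim\omega/\sqrt n$. Since $E=P+\Pi E+\Pi^\perp E\Pi$ is hollow, $P_{ii}\lesssim\omega/n$. As $\|Pe_i\|^2\le\|P\|P_{ii}$, we conclude that $\|e\|\lesssim\omega/\sqrt n$.

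Let primes denote the solution for the data without point $i$, in the same normalization. It is independent of $w$, and satisfies the same estimates. Let $\check A,\check E,\check Z$ be the minors without index $i$, and let $\Delta=\check E-E'$. Write $\Pi^\perp e_i/\Pi^\perp_{ii}=(1,-\mathbf c)$, listing coordinate $i$ first. Then $\|\mathbf c\|\le C/\sqrt n$, and $\mathbf c$ expresses $x_i$ as an affine combination of the other points.

Extend the configuration of $A'$ by the same affine combination, and call the resulting matrix $\hat A$. The new column of $\hat A-A_0$ is $\hat e=E'\mathbf c-\frac12(\mathbf c^TE'\mathbf c)\one$. Since $\ip{Z'}\Delta=\ip{Z'}{\check A}\ge0$ and $\ip ZA=0$,
\[
\|\Delta\|_F^2=\ip{\check Z-Z'}\Delta\le\ip{\check Z}\Delta=-\ip Z{\hat A}-2z\cdot(e-\hat e).
\]
Row $i$ of $ZE(1,-\mathbf c)^T=0$, together with $z\cdot\one=-Z_{ii}$, gives
\[
z\cdot(e-\hat e)=z^T\Delta\mathbf c+Z_{ii}\,e\cdot\mathbf c-\tfrac12Z_{ii}\,\mathbf c^TE'\mathbf c .
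\]
As $\ip Z{\hat A}\ge0$, we obtain
\begin{equation}\label{eq:loo}
\|\Delta\|_F^2+\ip Z{\hat A}\lesssim\omega^2/n .
\end{equation}
The diagonal of $\check Z-Z'$ is $-z-\Delta\one$, whose Euclidean norm is $\tO(\omega)$. For $\eta>0$ let $v=(Z'+\eta)^{-1}w$ and $\phi=(1,v)$. Then
\begin{equation}\label{eq:phi}
(Z+\eta)\phi=(\chi,f),\qquad \chi=Z_{ii}+\eta-w\cdot v+e\cdot v,\qquad \|f\|\lesssim\omega\Big(\frac{1+\|v\|}{\sqrt n}+\|v\|_\infty\Big),
\end{equation}
where $f=e+(\check Z-Z')v$.

\emph{Step 2: $Z_{ii}-\ov m\ge n^{-\varepsilon}$ for every $\varepsilon>0$.} Take $\eta=n^{-0.01}$. Both $\|Z+H\|_F$ and $\|\check Z-Z'\|_F$ are $\tO(\sqrt{n\delta})$. By interlacing and Lemma~\ref{lem:spectrum}(b),
\begin{equation}\label{eq:trace}
n^{-1}\tr(Z'+n^{-0.01})^{-1}=\ov m+\oo(1).
\end{equation}
Since $\ov m\le1$, we may assume $\omega\le3$. Independence gives $w\cdot v=\ov m+\oo(1)$ and $\|v\|_\infty\lesssim1/(\eta\sqrt n)$. So $\phi^TZ\phi\le Z_{ii}-\ov m+\oo(1)$.

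Let $G''$ be $G'$ with its $d$ largest eigenvalues set to zero. Interlacing with $P'$ gives $\|G''\|_F^2\lesssim\delta$ and $1\le\tr G''\le C$. Let $u=G''w$ and $\hat u=(\mathbf c\cdot u,u)$. Then $Z'u=0$, $\|u\|\lesssim\sqrt{\delta/n}$ and $n\,w\cdot u=\tr G''+\oo(1)$. Since $uu^T\preceq(w\cdot u)G'$, (\ref{eq:loo}) gives
\[
\hat u^TZ\hat u\le(w\cdot u)\ip Z{\hat A}\lesssim n^{-2}.
\]
On the other hand $\eta\,u\cdot v=u\cdot w$, so (\ref{eq:phi}) gives $\hat u^TZ\phi=-u\cdot w+\oo(1/n)$. Cauchy--Schwarz for the form $Z$ now gives $1\lesssim\phi^TZ\phi$, as required.

\emph{Step 3: low eigenspaces of $Z$ have low energy.} Since $Z_{ii}-\ov m=1/m_i+y_i-W_{ii}$, Step 2 gives $m_iy_i\ge-1+n^{-\varepsilon}$ for every $\varepsilon>0$. Let $B$ be any projection of rank $l\ge k$, divided by $l$. Let $t$ be its vector from Lemma~\ref{lem:compare}(a), and put $\tau^2=\ov{t^2/m}$. The matrix $Z-P+H-Y$ has bounded rank and norm, and $\ip YB=\ov{y(m+t)^2}$. So by (\ref{eq:shift}),
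\[
\ip ZB\ge\en(B)-\tO(\delta)-\tO(\sqrt\delta)\,\tau-(1-n^{-\varepsilon})\tau^2,\qquad \tau\le\sqrt{\en(B)}+\tO(\sqrt\delta).
\]
As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:coercive}
\en(B)+\tau^2\lesssim\ip ZB+\delta .
\end{equation}
Half the mass of $B$ lies on eigenvalues of $H$ that are at least $-2\en(B)$, and each eigenvector carries at most $1/l$. By Lemma~\ref{lem:spectrum}(a), $Z$ therefore has $\tO(ns^{3/2})$ eigenvalues below $s$, for all $s\ge\delta$. The same holds for $Z'$.

\emph{Step 4: the kernel is spread out.} Now take $\eta=\delta$. Step 3 gives $n^{-1}\tr(Z'+\delta)^{-2}\lesssim n^{0.2}$. It also shows that (\ref{eq:trace}) remains true with $\delta$ in place of $n^{-0.01}$. Hence $\|v\|\lesssim n^{0.1}$ and $\chi=Z_{ii}-\ov m+\oo(\omega)$, so $\omega\lesssim\chi$ by Step 2.

Let $\Xi(Z)=\max_i\|(Z+\delta)^{-1}e_i\|$. By independence, $\|v\|_\infty\lesssim\Xi(Z')/\sqrt n$. Applying $(Z+\delta)^{-1}$ to (\ref{eq:phi}) yields
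\[
\|(Z+\delta)^{-1}e_i\|\le\frac{\|\phi\|+\|f\|/\delta}\chi\lesssim n^{0.1}+n^{-0.1}\,\Xi(Z').
\]
Data with at most three points deleted satisfy our assumptions with a larger $C_0$. So we may apply this bound three times, starting from the trivial bound $\Xi\le1/\delta$, to get $\Xi(Z)\lesssim n^{0.1}$. The projection onto $\ker Z$ thus has diagonal entries at most $\delta^2\Xi(Z)^2\lesssim k/n$.

If the range of $B$ lies in $\ker Z$, this gives $nB_{ii}\lesssim1$, so that $|nB_{ii}-m_i^2|\lesssim|t_i|$. By (\ref{eq:coercive}), $TB$ is $k$-tame.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the eigenvalues of $-VDV/(\sigma\sqrt n)$ on $\one^\perp$. This matrix differs from $W$ by a matrix of bounded rank plus one of norm $\tO(n^{-1/2})$. The semicircle law gives the claim for cMDS.

\textsc{Lower} replaces $\mu_t$ by $(\mu_t-\tau)_+$, where the multiplier $\tau$ of the trace constraint solves $\sum_t(\tau-\mu_t)_+=n\tau$. The top $d$ eigenvalues are at least $c\sqrt n$ and sum to $\tr G_0+o(1)$. All the eigenvalues together also sum to $\tr G_0+o(1)$. So the equation becomes
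\[
\sum_{t>d}(\mu_t-\tau)_+=(d+1)\tau+o(1).
\]
The proof of Lemma~\ref{lem:spectrum}(a) with $m=\one$, and interlacing, give $\mu_t=2-(3\pi t/(2n))^{2/3}+o(n^{-2/5})$ for $d<t=O(n^{2/5})$. If $l$ eigenvalues exceed $\tau$, it follows that $\frac25l(3\pi l/(2n))^{2/3}=2(d+1)+o(1)$. Solving for $l$ gives the claim.
\end{proof}

\end{document}
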